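# Cost against conditioning in decompositions for LP warm starts

Claude

*Autonomous unpublished manuscript*

## Abstract

When the constraint matrix of a linear program moves linearly with a parameter $\lambda$, following a basis amounts to applying $W(\lambda)=(I+\lambda E)^{-1}$ for an $m\times m$ matrix $E$. Derval, Miftari, Ernst and Louveaux do so with an eigendecomposition of $E$, which is fast but may be ill conditioned, or with a Schur or Hessenberg decomposition, which is well conditioned but has quadratic cost. We determine what lies in between.

We consider all approximations $W(\lambda)\approx Q_LF(\lambda)Q_R$ of relative accuracy $\varepsilon$ in which the $N\times N$ matrix $F(\lambda)$ can be applied with $s$ linear operations. We measure their conditioning by the ratio $\|Q_L\|\|F(\lambda)\|\|Q_R\|/\|W(\lambda)\|$. For $N=m$, $\|E\|\le1/2$, $|\lambda|\le1$ and $s$ between a constant multiple of $m$ and $m^2$, the best ratio in the worst case is $\varepsilon^{-1+\Theta(s/m^2)}$, up to factors polynomial in $m$. The lower bound extends to $N>m$, with $s+m(N-m)$ in place of $s$.

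Polylogarithmic redundancy removes this obstacle. Every real $E$ with $\|E\|\le\beta$, $\beta\ge1$, has an approximation with a diagonal $F$ and $N=O(m\log^2(m\beta/\varepsilon))$ in which no term exceeds $\|W(\lambda)\|$ by more than a logarithmic factor. It is valid for all $\lambda\in[-1,1]$ with $\|W(\lambda)\|\le1/\varepsilon$. We do not bound the preprocessing time of either construction.

## 1 Introduction

A linear program is seldom of interest for only one choice of its coefficients. When they depend on a parameter, one would like to reuse an optimal basis for many values of this parameter. Derval et al. (2025) study this question for

$$\mathcal P(\lambda)\equiv\min\{c^\top x:\ (A+\lambda D)x=b,\ x\ge0\},$$

with $m$ constraints. For a basis $B$, put $E=A_B^{-1}D_B$ and $W(\lambda)=(I+\lambda E)^{-1}$. The basic solution and its objective value are

$$x_B(\lambda)=W(\lambda)x_B(0),\qquad o_B(\lambda)=c_B^\top W(\lambda)x_B(0).$$

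Their Proposition 1 uses a decomposition $E=QTQ^{-1}$ to write $W(\lambda)=Q(I+\lambda T)^{-1}Q^{-1}$. After $c_B^\top Q$ and $Q^{-1}x_B(0)$ are formed, each objective value takes one solve with $I+\lambda T$.

A diagonal $T$ makes this solve linear in $m$. However, the condition number of $Q$ exceeds their threshold of $10^{15}$ on 214 of the 310 instances on which they try it. The Schur and Hessenberg forms have a unitary $Q$, but the solve takes $O(m^2)$ operations. Their low-rank method faces the same choice for a smaller matrix.

This paper asks whether some other decomposition is both fast and well conditioned. We allow a small error, any structure, and factors that are not square.

### 1.1 Related work

The Hessenberg form is a classical tool for shifted systems (Laub 1981). Nonunitary reductions to tridiagonal or banded form, and their instability, are discussed by Parlett (1992) and by Howell and Diaa (2005).

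The closest results concern approximate diagonalization, introduced by Davies (2007). Banks et al. (2021) prove that every matrix of norm one is within $\varepsilon$ of a matrix whose eigenvectors have condition number at most $4m^{3/2}(1+1/\varepsilon)$. They also prove that a Jordan block requires order $\varepsilon^{-1+1/m}$ for fixed $m$. Colbrook (2026) studies deterministic regularization. A Jordan block is already bidiagonal, so this lower bound says nothing about other fast forms.

For parametric linear programs, Zuidwijk (2005) expresses the scalar $o_B(\lambda)$ through eigenvalues, and Boveroux et al. (2026) study the computational complexity of this class of problems.

Our proofs use several known ideas:

- counting dimensions to find a polynomial that vanishes on all small circuits (Heintz and Schnorr 1980, Kumar and Volk 2021);
- submatrices of maximal volume (Goreinov and Tyrtyshnikov 2001);
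- the link between sensitive and nearly multiple eigenvalues (Wilkinson 1972, Demmel 1988);
- weighted Fekete points (Saff and Totik 1997);
- the near/far splitting of the fast multipole method (Greengard and Rokhlin 1987).

### 1.2 Our contribution

Section 2 defines the *width*, *cost* and *amplification* of a representation $W(\lambda)\approx Q_LF(\lambda)Q_R$. We then prove three results.

- Section 3 gives an unconditional lower bound. For every integer $k\le m/34$ there is a real $E$, with $\|E\|\le1/2$, for which width $N$ and cost $s$ with $s+m(N-m+1)\le m^2/(34k)$ force an amplification of at least $m^{-92}\varepsilon^{-k/(k+1)}$.
- Section 4 attains the exponent $k/(k+1)$ for every $E$ with $\|E\|\le1/2$ and $|\lambda|\le1$. It uses a decomposition $QTQ^{-1}$ of cost $O(m+m^2/k)$.
- Section 5 constructs a diagonal representation of nearly linear width, with almost no cancellation, for every real $E$. It holds on $[-1,1]$ wherever $\|W(\lambda)\|\le1/\varepsilon$. After nearly quadratic work for a right-hand side, it approximates $x_B(\lambda)$ in nearly linear time and $o_B(\lambda)$ in polylogarithmic time.

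These results have three limits. The powers of $m$ are not optimized, so the lower bound is informative only when $\varepsilon$ is polynomially small in $m$; it is not a numerical estimate for double precision. It concerns representations of the whole matrix $W(\lambda)$, and thus not a formula tailored to one pair $(c_B,x_B(0))$, such as that of Zuidwijk. Finally, the constructions bound size and evaluation cost, not preprocessing time.

## 2 The matrix $W(\lambda)$ and its representations

This section defines the model and states two tools. Throughout, $m\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_i$ is the $i$-th largest singular value. Constants in $O(\cdot)$ are absolute.

### 2.1 From decompositions to representations

A *linear circuit* starts from the entries of an input vector. Each gate forms a linear combination of two available values, and each output is one of the available values. A matrix has *cost* at most $s$ if a linear circuit with $s$ gates computes its product with a vector. Computing the coefficients of the gates is free, which only strengthens a lower bound.

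Let $W$ exist on a set $\Omega\subset\mathbb R$. A *representation* on $\Omega$, of *width* $N$ and *accuracy* $\varepsilon$, consists of fixed matrices $Q_L\in\mathbb C^{m\times N}$, $Q_R\in\mathbb C^{N\times m}$ and of matrices $F(\lambda)\in\mathbb C^{N\times N}$ such that

$$\|W(\lambda)-Q_LF(\lambda)Q_R\|\le\varepsilon\|W(\lambda)\|\qquad(\lambda\in\Omega).$$

Its cost is the largest cost of a matrix $F(\lambda)$. The circuit may depend on $\lambda$ in any way, so pivoting is allowed. Its *amplification* is

$$\kappa=\sup_{\lambda\in\Omega}\frac{\|Q_L\|\,\|F(\lambda)\|\,\|Q_R\|}{\|W(\lambda)\|}.$$

This is the factor in the usual normwise bound on the effect of rounding the three matrices. Rounding inside the circuit is not modelled.

Suppose that $\|E\|\le1/2$ and $\|E-QTQ^{-1}\|\le\varepsilon\le1/8$. Then $Q(I+\lambda T)^{-1}Q^{-1}$ is a representation on $[-1,1]$ of width $m$ and accuracy $3\varepsilon$. As $F(0)=I$, the ratio at $\lambda=0$ is the condition number $\|Q\|\|Q^{-1}\|$.

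Every real matrix can occur as $E$: take $A_B=I$ and $D_B=E$.

### 2.2 Two tools

We write $V_{\mathcal I}$ for the rows of $V$ indexed by a set $\mathcal I$.

**Lemma 1.** *Let $N\ge2$. After a permutation of the coordinates, every subspace of $\mathbb C^N$ is the range of $H=\binom GI$ and the kernel of $J=(I\ \ {-G})$, with $\|H\|,\|J\|\le N$. Moreover, for every matrix $V$ with $N$ rows and every $q<N$, there are a set $\mathcal I$ of $q$ rows and a matrix $H$ with $\|V-HV_{\mathcal I}\|\le(N+1)\sigma_{q+1}(V)$.*

**Lemma 2.** *For every $E$ and $\delta>0$, there is a complex matrix $E'$ with $\|E-E'\|\le\delta$ and distinct eigenvalues $\nu_1,\dots,\nu_m$, whose spectral projectors satisfy*

$$\|P_i\|\le\frac{11m^2}{\delta}\,|\nu_i-\nu_j|\qquad(i\ne j).$$

The proofs are in Appendix A.

## 3 A lower bound for narrow representations

This section hides a matrix $Y$ in the eigenvectors of $E$. A well-conditioned representation must reveal $Y$, and a cheap one has too few parameters to do so.

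Fix an integer $k\ge1$ with $m\ge34k$, and let $h=\lfloor m/(2k)\rfloor$. Call a pair $(s,N)$ *admissible* if

$$N\ge m\qquad\text{and}\qquad s+m(N-m+1)\le\frac{m^2}{34k}.\tag{1}$$

### 3.1 Eigenvectors of cheap pencils

Let $(s,N)$ be admissible and $r=N-m$. Call $V\in\mathbb C^{N\times m}$ *cheap* if there are $N\times N$ matrices $F_0,F_1$ of cost at most $s$, matrices $B_L\in\mathbb C^{N\times r}$, $B_R\in\mathbb C^{r\times N}$ and scalars $\mu_1,\dots,\mu_m$ with the following property. For each $j$, the matrix

$$\begin{pmatrix}F_0-\mu_jF_1&B_L\\B_R&0\end{pmatrix}\tag{2}$$

has a one-dimensional kernel, which contains a vector whose first $N$ entries form column $j$ of $V$.

**Lemma 3.** *There is a real $h\times m$ matrix $Y$ with $\|Y\|\le1$ such that $\|Y-KV_{\mathcal I}\|\ge m^{-43}$ for every cheap $V$, every set $\mathcal I$ of $kh$ rows and every $K\in\mathbb C^{h\times kh}$.*

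The proof is in Appendix A.

### 3.2 The example

Take this matrix $Y$, a number $0<\theta\le1$ and $Z=\operatorname{diag}(j/(2m))_{j=1}^m$. Define the positive definite matrix $S$ and the real matrix $E$ by

$$S^2=\sum_{i=0}^{k-1}\theta^{2i}Z^iY^\top YZ^i+\theta^{2k}I,\qquad E=\frac\theta2\,SZS^{-1}.\tag{3}$$

**Lemma 4.** *We have*

$$\|E\|\le\tfrac12,\qquad\|S\|\le2,\qquad\|S^{-1}\|=\theta^{-k},\qquad\sigma_{kh+1}(S)=\theta^k,\qquad\|YS^{-1}\|\le1.$$

*If $\|\Delta\|<1/(4m)$, then $Z+\Delta$ has distinct eigenvalues and an eigenvector matrix $X$ with $\|X-I\|\le8m^{3/2}\|\Delta\|$.*

The proof is in Appendix A.

### 3.3 The bound

**Theorem 1.** *Let $k\ge1$ be an integer, $m\ge34k$ and $0<\varepsilon\le1/2$. There is a real $E$ with $\|E\|\le1/2$ such that every representation on $\{0,1\}$ of accuracy $\varepsilon$, whose cost and width satisfy (1), has*

$$\|Q_L\|\,\|F(0)\|\,\|Q_R\|\ge m^{-92}\,\varepsilon^{-k/(k+1)}.$$

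*Proof.* Denote the left side by $\kappa_0$. Since $\kappa_0\ge1-\varepsilon\ge1/2$, the claim is trivial if $\varepsilon>m^{-47}$. Otherwise, take $E$ from (3) with $\theta=(m^{47}\varepsilon)^{1/(k+1)}$.

Let $A_i=Q_LF(i)Q_R$ for $i=0,1$. Then $\|A_0-I\|\le\varepsilon$ and $\|A_1-W(1)\|\le2\varepsilon$. As $\sigma_m(W(1))\ge2/3$, both matrices have inverses of norm at most $2$. The matrix $E'=A_1^{-1}A_0-I$ therefore satisfies

$$\|E'-E\|\le2\,\|A_0-A_1(I+E)\|\le8\varepsilon.$$

Write $E'=\frac\theta2S(Z+\Delta)S^{-1}$. By Lemma 4,

$$\|\Delta\|\le32\,\varepsilon\,\theta^{-k-1}\le m^{-46}.$$

Hence $E'$ has distinct eigenvalues $\mu_j-1$, and an eigenvector matrix $SX$ with $\|X-I\|\le m^{-43}/2$.

We claim that $V=Q_RSX$ is cheap. The matrices $Q_L$ and $Q_R$ have rank $m$, because $A_0$ is invertible. Let the columns of $B_L$ be a basis of $\ker Q_L$, let $B_R$ have kernel $\operatorname{range}Q_R$, and put $F_i=F(i)$. A vector $v$ is the first part of a null vector of (2) if and only if $v=Q_Rx$ with $(A_0-\mu_jA_1)x=0$. The second part is then unique. These vectors $x$ are the multiples of column $j$ of $SX$, which proves the claim.

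By Lemma 4, $\sigma_{kh+1}(V)\le2\theta^k\|Q_R\|$. Condition (1) implies $N+1\le2m$. Lemma 1 thus gives a set $\mathcal I$ of $kh$ rows and a matrix $H$ with

$$\|V-HV_{\mathcal I}\|\le4m\,\theta^k\|Q_R\|.$$

On the other hand, $SX=A_0^{-1}Q_LF(0)V$. Hence $YX=RV$, where

$$R=YS^{-1}A_0^{-1}Q_LF(0),\qquad\|R\|\le2\|Q_L\|\|F(0)\|.$$

Lemma 3, applied to $K=RH$, yields

$$m^{-43}\le\|Y-YX\|+\|R(V-HV_{\mathcal I})\|\le\tfrac12m^{-43}+8m\,\theta^k\kappa_0.$$

Therefore $\kappa_0\ge m^{-45}\theta^{-k}\ge m^{-92}\varepsilon^{-k/(k+1)}$. ∎

The hard instances are benign for the linear program: the matrices $I+\lambda E$ have condition number at most $3$ on $[-1,1]$. Moreover, the proof uses only two values of $\lambda$.

## 4 A decomposition that attains the bound

This section matches the exponent of Theorem 1. We start from an eigenvector matrix and find a range that contains few of its singular values. That range can be removed from the condition number at the price of a low-rank term.

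**Theorem 2.** *Let $\|E\|\le1/2$, $0<\varepsilon\le1/8$, and let $k\ge1$ be an integer. There are $Q$ and $T$ with $\|E-QTQ^{-1}\|\le\varepsilon$ such that, for all $|\lambda|\le1$,*

$$\|Q\|\|Q^{-1}\|=O\big(m^8\varepsilon^{-k/(k+1)}\big),\qquad\|(I+\lambda T)^{-1}\|\le32m^3,$$

*and a system with $I+\lambda T$ is solved in $O(m+m^2/k)$ operations.*

*Proof.* Apply Lemma 2 with $\delta=\varepsilon$, so that $\|E'\|\le5/8$. Put

$$\Gamma=11m^2/\varepsilon,\qquad\gamma=1/(k+1),\qquad\Theta=\Gamma^{1-\gamma},\qquad r=\lfloor m/k\rfloor.$$

Write $E'=VZV^{-1}$ with $Z=\operatorname{diag}(\nu_a)$. Scale $V$ so that column $a$ of $V$ and row $a$ of $V^{-1}$ both have norm $g_a=\|P_a\|^{1/2}$. Lemma 2 gives

$$g_a^2\le2\Gamma,\qquad g_ag_{a'}\le\Gamma|\nu_a-\nu_{a'}|\quad(a\ne a').\tag{4}$$

*Step 1: a range with few singular values.* Among the $k$ disjoint intervals $(\Gamma^{(j-1)\gamma-1/2},\Gamma^{j\gamma-1/2}]$, $1\le j\le k$, one contains at most $r$ singular values of $V$. Write it as $(t\Gamma^{-\gamma},t]$. Then $\max(t,1/t)\sqrt\Gamma\le\Theta$.

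Let $\Pi_-$, $\Pi_0$ and $\Pi_+$ be the orthogonal projectors onto the right singular vectors of $V$ whose singular values lie below, inside and above this interval. For every $i\ge0$,

$$\|\Pi_+Z^i\Pi_-\|=\|\Pi_+V^{-1}E'^{\,i}V\Pi_-\|\le\Gamma^{-\gamma}(5/8)^i.$$

Apply Lemma 1 to $\ker\Pi_+$, reordering the eigenvalues accordingly. Split $Z=\operatorname{diag}(Z_1,Z_2)$ and $\operatorname{diag}(g_a)=\operatorname{diag}(D_1,D_2)$ in the same way; one block may be empty. Since $J=J\Pi_+$ and $H=(\Pi_-+\Pi_0)H$, we have $\|VH\|\le mt$, $\|JV^{-1}\|\le m/t$ and

$$Z_1^iG-GZ_2^i=JZ^iH=R_i+\Delta_i,\tag{5}$$

where

$$R_i=JZ^i\Pi_0H,\qquad\|\Delta_i\|\le m^2\Gamma^{-\gamma}(5/8)^i.$$

*Step 2: a diagonal matrix plus a low-rank block.* Let $\hat G$ solve $Z_1\hat G-\hat GZ_2=R_1$, and put $M=D_1(\hat G-G)D_2/\Theta$. The entries of $G-\hat G$ are $(\Delta_1)_{aa'}/(\nu_a-\nu_{a'})$. By (4),

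$$\|M\|\le\Gamma\|\Delta_1\|_F/\Theta\le m^{5/2}.$$

Define

$$Q_0=V\begin{pmatrix}I&\hat G\\0&I\end{pmatrix}\begin{pmatrix}D_1^{-1}&0\\0&D_2/\Theta\end{pmatrix},\qquad T_0=Q_0^{-1}E'Q_0=\begin{pmatrix}Z_1&D_1R_1D_2/\Theta\\0&Z_2\end{pmatrix}.$$

Let $U_1$ be the first block of columns of $V$ and $U_2$ the second block of rows of $V^{-1}$, with these columns and rows normalized to length one. Both matrices have norm at most $\sqrt m$, and

$$Q_0=\big(U_1\quad VHD_2/\Theta+U_1M\big),\qquad Q_0^{-1}=\begin{pmatrix}D_1JV^{-1}-\Theta MU_2\\\Theta U_2\end{pmatrix}.$$

By (4) and Step 1, $\|Q_0\|=O(m^3)$ and $\|Q_0^{-1}\|=O(m^3\Theta)$.

*Step 3: bounding the shifted inverses.* By (5), the upper right block of $T_0^i$ equals

$$D_1R_iD_2/\Theta+D_1\Delta_iD_2/\Theta+Z_1^iM-MZ_2^i.$$

The first term vanishes on $\mathcal K=\{(x_1,x_2):\Pi_0HD_2x_2=0\}$, a subspace of codimension at most $r$. Bounding the other terms gives $\|T_0^ix\|\le4m^3(5/8)^i\|x\|$ on $\mathcal K$.

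Consider the norm defined by

$$|x|_*^2=\sum_{i\ge0}(4/3)^{2i}\|T_0^ix\|^2=x^*Xx.$$

We have $T_0^i=Q_0^{-1}E'^{\,i}Q_0$ and $\sum_i(5/6)^{2i}<4$. Hence, for all $x$,

$$\|x\|\le|x|_*\le2\|Q_0^{-1}\|\|Q_0x\|,\qquad|T_0x|_*\le\tfrac34|x|_*,$$

and $|x|_*\le8m^3\|x\|$ on $\mathcal K$. Thus at most $r$ eigenvalues of $X^{1/2}$ exceed $8m^3$. Obtain $S$ from $X^{1/2}$ by replacing all the other eigenvalues by $1$. Then $S-I$ and $S^{-1}-I$ have rank at most $r$, and

$$\|x\|\le\|Sx\|\le|x|_*\le8m^3\|Sx\|.$$

Take $Q=Q_0S^{-1}$ and $T=ST_0S^{-1}$. These inequalities give $\|Q\|\le\|Q_0\|$ and $\|Q^{-1}\|\le2\|Q_0^{-1}\|$, so that $\|Q\|\|Q^{-1}\|=O(m^6\Theta)$. The matrix $(I+\lambda T_0)^{-1}$ has norm at most $4$ for $|\cdot|_*$, so that $\|(I+\lambda T)^{-1}\|\le32m^3$.

Finally, a product with $S^{\pm1}$ and a block back-substitution with $I+\lambda T_0$ each take $O(m(r+1))$ operations. ∎

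Let $\kappa^*(m,s,\varepsilon)$ be the supremum, over real $E$ with $\|E\|\le1/2$, of the best amplification among representations on $[-1,1]$ of width $m$, cost at most $s$ and accuracy $\varepsilon$.

**Corollary 1.** *There are absolute constants $c_0,c_1,c_2>0$ such that, for $c_0m\le s\le m^2$ and $0<\varepsilon\le1/3$,*

$$m^{-92}\,\varepsilon^{-1+68s/m^2}\le\kappa^*(m,s,\varepsilon)\le c_2\,m^{11}\,\varepsilon^{-1+c_1s/m^2}.$$

*Proof.* Take $c_0\ge1$. For the lower bound, apply Theorem 1 with $k=\lfloor m^2/(68s)\rfloor$; if $k=0$, use $\kappa\ge1-\varepsilon$. For the upper bound, apply Theorem 2 with $\varepsilon/3$ and with $k$ equal to a large constant times $m^2/s$, rounded up. Then use $\|W(\lambda)\|\ge2/3$. ∎

Following Davies (2007), one may measure the total error at unit roundoff $u$ by $\varepsilon+u\kappa$. Theorem 1 with $\varepsilon=u^{(k+1)/(2k+1)}\le1/2$ gives a matrix for which this quantity is at least $m^{-92}u^{(k+1)/(2k+1)}$ under (1). In this measure, and up to the power of $m$, a square representation of cost $o(m^2)$ keeps only half of the digits in the worst case, as diagonalization does.

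## 5 A redundant representation without cancellation

This section shows that the trade-off disappears when the width exceeds $m$ by a polylogarithmic factor. The poles of $W$ may now lie close to the values of $\lambda$.

We interpolate $W$ on nested intervals. The difference between two consecutive interpolants has two descriptions. As a combination of values of $W$, it has a small norm. As a combination of spectral projectors, it has a small numerical rank. The large norms of the projectors then enter only through a logarithm.

### 5.1 Weighted interpolation

**Lemma 5.** *Let $X\subset\mathbb R$ be compact and nonempty, let $\omega$ be positive and continuous on $X$, and let $d\ge1$. There are at most $d$ nodes $\xi_j\in X$ whose Lagrange polynomials satisfy*

$$|\ell_j(\lambda)|\,\omega(\xi_j)\le\omega(\lambda)\qquad(\lambda\in X),$$

*and at which interpolation reproduces on $X$ every polynomial of degree less than $d$.*

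The proof is in Appendix A.

### 5.2 The representation

**Theorem 3.** *Let $E$ be real with $\|E\|\le\beta$, where $\beta\ge1$, and let $0<\varepsilon\le1/2$. Let $\Omega\subset[-1,1]$ be a compact set on which $W$ exists and $\|W(\lambda)\|\le1/\varepsilon$. There are an integer $d=O(\log(m\beta/\varepsilon))$, real matrices $M_a$ and real functions $\phi_a$ with*

$$\sum_a\operatorname{rank}M_a\le7d^2m,$$

*such that, for every $\lambda\in\Omega$:*

1. *$\big\|W(\lambda)-\sum_a\phi_a(\lambda)M_a\big\|\le\varepsilon\|W(\lambda)\|$;*
2. *$|\phi_a(\lambda)|\,\|M_a\|\le(d+1)\|W(\lambda)\|$ for every $a$;*
3. *at most $d(d+1)$ of the numbers $\phi_a(\lambda)$ are nonzero, and they are computed with $O(d^2)$ operations and comparisons.*

*Proof.* Let $d$ be the least positive integer with $2^d\ge2816\,d^6(m\beta/\varepsilon)^3$. Put $\eta=\varepsilon/(2d^3)$ and $\omega(\lambda)=\|W(\lambda)\|$.

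*Step 1: a telescoping sum.* Bisect $[-1,1]$ repeatedly down to depth $d$, and keep the closed intervals that meet $\Omega$. For each such interval $J$, Lemma 5 on $J\cap\Omega$ gives nodes $\xi_{J,j}$, polynomials $\ell_{J,j}$ and an interpolation operator $\mathcal L_J$. For a matrix function $f$,

$$\|f\|\le\alpha\omega\ \text{ on }J\cap\Omega\quad\Longrightarrow\quad\|f-\mathcal L_Jf\|\le(d+1)\alpha\omega\ \text{ on }J\cap\Omega.\tag{6}$$

Let $J'$ be the parent of $J$. Define

$$C_{J,j}=(W-\mathcal L_{J'}W)(\xi_{J,j}),$$

with $C_{J,j}=W(\xi_{J,j})$ for the root. By (6), $\|C_{J,j}\|\le(d+1)\omega(\xi_{J,j})$. As $\mathcal L_{J'}W$ is a polynomial of degree less than $d$,

$$\sum_j\ell_{J,j}C_{J,j}=\mathcal L_JW-\mathcal L_{J'}W\qquad\text{on }J\cap\Omega.$$

For each $\lambda\in\Omega$, bisection selects a chain $J_0\supset\dots\supset J_d$ of intervals containing $\lambda$. Set $\phi_{J,j}(\lambda)=\ell_{J,j}(\lambda)$ if $J$ is in this chain, and $\phi_{J,j}(\lambda)=0$ otherwise. Then

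$$\sum_{J,j}\phi_{J,j}(\lambda)C_{J,j}=(\mathcal L_{J_d}W)(\lambda).$$

For $\lambda,\lambda'\in J_d\cap\Omega$, the resolvent identity gives

$$\|W(\lambda)-W(\lambda')\|\le2^{1-d}(\beta/\varepsilon)\,\omega(\lambda)\le\eta\,\omega(\lambda).$$

Applying (6) to $W-W(\lambda')$, we obtain

$$\|W(\lambda)-(\mathcal L_{J_d}W)(\lambda)\|\le(d+1)\eta\,\omega(\lambda).\tag{7}$$

*Step 2: numerical ranks.* Apply Lemma 2 with $\delta=\eta\varepsilon/4$. Then $\sum_i\|P_i\|\le44m^3\beta/\delta$. On $\Omega$, the matrix

$$W'(\lambda)=(I+\lambda E')^{-1}=\sum_if_i(\lambda)P_i,\qquad f_i(\lambda)=\frac1{1+\lambda\nu_i},$$

exists, with $\|W'\|\le2\omega$ and $\|W-W'\|\le\eta\omega/2$. Each $f_i(\lambda)$ is an eigenvalue of $W'(\lambda)$, so $|f_i|\le2\omega$.

Let $J$ have center $z$ and half-length $\varrho$. Call $i$ *near* $J$ if $\nu_i\ne0$ and the pole $\pi_i=-1/\nu_i$ satisfies $|\pi_i-z|<3\varrho$. Let $n_J$ be the number of near indices.

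For any other $i$, either $f_i$ is constant, or it differs from its Taylor polynomial of degree $d-1$ at $z$ by

$$f_i(\lambda)\Big(\frac{\lambda-z}{\pi_i-z}\Big)^d.$$

On $J\cap\Omega$ this is at most $2\cdot3^{-d}\omega$ in modulus. By the choice of $d$, we have $2\cdot3^{-d}\sum_i\|P_i\|\le\eta/2$. Hence, on $J\cap\Omega$,

$$W=\sum_{i\text{ near }J}f_iP_i+(\text{a polynomial of degree}<d)+\mathcal E,\qquad\|\mathcal E\|\le\eta\omega.$$

The operator $\mathrm{id}-\mathcal L_J$ removes the polynomial. It maps the first sum to a combination of the same $n_J$ projectors of rank one. Using (6) for $\mathcal E$, and applying the result to the parent $J'$, we see that each $C_{J,j}$ below the root is within $(d+1)\eta\,\omega(\xi_{J,j})$ of a matrix of rank at most $n_{J'}$.

*Step 3: truncation.* Let $M_{J,j}$ be the singular value decomposition of $C_{J,j}$ truncated to rank $n_{J'}$. At the root, let $M_{J,j}=C_{J,j}$. These matrices are real and $\|M_{J,j}\|\le\|C_{J,j}\|$, so Lemma 5 gives property 2.

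Again by Lemma 5, each of the at most $d^2$ truncations along a chain contributes an error of at most $(d+1)\eta\,\omega(\lambda)$. Together with (7), the relative error is at most $(d+1)(d^2+1)\eta\le\varepsilon$. This is property 1.

A pole is near at most three intervals of each depth, and each interval has at most two children. The ranks therefore sum to at most $dm+6d^2m\le7d^2m$.

Finally, a chain has $d+1$ intervals. The Lagrange polynomials of one interval are evaluated together in $O(d)$ operations, from prefix and suffix products of the numbers $\lambda-\xi_{J,j}$. This is property 3. ∎

### 5.3 Complexity

Factor each nonzero $M_a$ as $\|M_a\|U_aV_a$, where $U_a$ has $\operatorname{rank}M_a$ columns and $\|U_a\|=\|V_a\|=1$. Collect the $U_a$ in $Q_L$ and the $V_a$ in $Q_R$. This gives a real representation with a diagonal $F(\lambda)$, of width and cost $N\le7d^2m$.

Since $\|Q_L\|,\|Q_R\|\le\sqrt N$, its amplification is at most $(d+1)N$. The terms actually added for one value of $\lambda$ have norms summing to only $O(d^3)\|W(\lambda)\|$.

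For a given right-hand side, all the vectors $M_ax_B(0)$ and the scalars $c_B^\top M_ax_B(0)$ are formed in $O(m^2d^2)$ operations. After that, $x_B(\lambda)$ takes $O(md^2)$ operations and $o_B(\lambda)$ takes $O(d^2)$. The approximation errors are at most $\varepsilon\|W(\lambda)\|\|x_B(0)\|$ and $\|c_B\|$ times this quantity.

**Table 1.** Representations for $\|E\|\le1/2$ and $|\lambda|\le1$. Factors polynomial in $m$ are omitted from the last column, and $d=O(\log(m/\varepsilon))$.

| Representation | Width | Cost | Amplification |
|---|---|---|---|
| Schur or Hessenberg | $m$ | $O(m^2)$ | $1$ |
| Perturbed eigendecomposition (Banks et al. 2021) | $m$ | $m$ | $\le\varepsilon^{-1}$ |
| Theorem 2 | $m$ | $O(m+m^2/k)$ | $\le\varepsilon^{-k/(k+1)}$ |
| Any, in the worst case (Theorem 1) | as in (1) | as in (1) | $\ge\varepsilon^{-k/(k+1)}$ |
| Theorem 3 | $O(md^2)$ | $O(md^2)$ | $O(d^3)$ |

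## 6 Conclusion

The decompositions used by Derval et al. (2025) lie at the two ends of one trade-off. For $\|E\|\le1/2$ and $|\lambda|\le1$, a square representation of cost $s$ has worst-case amplification $\varepsilon^{-1+\Theta(s/m^2)}$ at best, up to powers of $m$, and a similarity transformation attains this. Their Proposition 1 therefore has no instance that is both subquadratic and well conditioned for all matrices and all accuracies. The same holds for the $\rho\times\rho$ matrix of their low-rank method, with $\rho$ in place of $m$.

Rectangular factors change the answer. Adding $o(m)$ coordinates does not suffice, but width $O(m\log^2(m/\varepsilon))$ does. The least sufficient width between these two bounds remains open, and so does the time needed to build such a representation in working precision.

## Appendix A: Proofs

**Proof of Lemma 1.** In a basis matrix of the subspace, choose a maximal square submatrix whose determinant has the largest modulus, and multiply on the right by its inverse. By Cramer's rule, all entries of the remaining block $G$ have modulus at most $1$. Hence $\|G\|\le N/2$, and $\|H\|,\|J\|\le\sqrt{1+N^2/4}\le N$.

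For the second claim, let $\tilde V$ be a best approximation of $V$ of rank at most $q$. Apply the first claim to a $q$-dimensional subspace containing its range, and let $\mathcal I$ index the identity block. Then $\tilde V=H\tilde V_{\mathcal I}$, so

$$V-HV_{\mathcal I}=(V-\tilde V)-H(V-\tilde V)_{\mathcal I}.\qquad∎$$

**Proof of Lemma 2.** Let $p(X)$ be the discriminant of the characteristic polynomial of $E+\delta X$. It is a nonzero polynomial of degree at most $n=m(m-1)$. Let $X_0$ maximize $|p|$ on the complex ball $\|X\|\le1$, with maximum $\mu>0$.

The maximum principle on complex lines through $0$ gives $|p(X)|\le\mu\max(1,\|X\|)^n$. For $\|H\|=1$, the function $t\mapsto p(X_0+tH)$ is therefore bounded by $e\mu$ on $|t|\le1/n$, and it has modulus $\mu$ at $0$. By Jensen's formula, it has no zero with $|t|<1/(en)$. Thus every matrix at distance less than $\varrho=\delta/(en)$ from $E'=E+\delta X_0$ has distinct eigenvalues.

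Choose unit vectors $x,y$ with $y^*P_lx\ne0$ for all $l$; such pairs are dense. On $|t|<\varrho$, the matrix $E'+txy^*$ has an analytic eigenvalue $\nu(t)$ with $\nu(0)=\nu_i$ and $\nu'(0)=y^*P_ix$.

Its characteristic polynomial is $\chi(z)-tq(z)$, where $\chi$ is that of $E'$ and $q(z)=y^*\operatorname{adj}(zI-E')x$. We have $q(\nu_l)=\chi'(\nu_l)\,y^*P_lx\ne0$ for all $l$. Hence $\chi$ and $q$ have no common root, and each number is an eigenvalue for at most one value of $t$. It follows that $\nu$ is injective and omits $\nu_j$.

By Koebe's quarter theorem, the image of $\nu$ contains the open disc with center $\nu_i$ and radius $\varrho|\nu'(0)|/4$. Therefore $|y^*P_ix|\le4|\nu_i-\nu_j|/\varrho$. Take the supremum over $x$ and $y$, and use $4e<11$. ∎

**Proof of Lemma 3.** Put $n=hm$ and $\tau=n/16$. As $m\ge34k$, we have $h\ge16m/(34k)$. An admissible pair thus satisfies $s+m(r+1)\le\tau$. Also $kh\le m/2$, $N+s\le\tau\le m^2/32$ and $N+r\le2m$.

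Let $\mathcal S\subset\mathbb C^n$ be the set of all matrices $KV_{\mathcal I}$ in the statement. We first cover it by the images of polynomial maps.

The matrix (2) has corank one, so its kernel is spanned by a column of its adjugate. Fix the following discrete data: the pair $(s,N)$, the wirings of the two circuits, one column of the adjugate for each $j$, and the set $\mathcal I$. The number of choices is at most

$$m^3\,(N+s)^{2(2s+N)}\,(N+r)^m\,2^N\le m^{12\tau}\le m^n.$$

For fixed discrete data, $KV_{\mathcal I}$ is a polynomial function of the $4s$ gate coefficients, of $B_L$ and $B_R$, of the $\mu_j$, of $m$ scale factors and of $K$. The number of variables is

$$4s+2Nr+2m+kh^2\le4\tau+n/2=3n/4.$$

The entries of $F_0$ and $F_1$ have degree at most $s$. The degree of the map is thus at most $2m(s+1)+2\le m^3$.

Let $d=m^{20}$. The polynomials on $\mathbb C^n$ of degree less than $d$ in each variable form a space of dimension $d^n$. After composition with one of our maps, such a polynomial has degree less than $ndm^3\le m^{25}$ in each variable. Vanishing on the images of all the maps therefore imposes at most

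$$m^n\,(m^{25})^{3n/4}=m^{79n/4}<d^n$$

linear conditions. Some nonzero polynomial $q$ of this space thus vanishes on $\mathcal S$.

Let $y$ maximize $|q|$ on the real cube $[-1,1]^n$, with maximum $\mu>0$. Markov's inequality states that $\max|f'|\le d^2\max|f|$ on $[-1,1]$ for a polynomial $f$ of degree at most $d$. It extends to complex coefficients by taking real parts after a rotation. Applied repeatedly, it gives $|\partial^\alpha q(y)|\le\mu d^{2|\alpha|}$. By Taylor's formula,

$$|q(z)-q(y)|\le\mu\big(\exp(d^2\|z-y\|_1)-1\big).$$

The right side is less than $\mu$ when $\|z-y\|_1\le1/(2d^2)$. So $y$ is at $\ell_1$ distance at least $m^{-40}/2$ from $\mathcal S$.

View $y$ as an $h\times m$ matrix and take $Y=y/m$, so that $\|Y\|\le1$. The set $\mathcal S$ is closed under scaling. The entrywise $\ell_1$ norm is at most $n\le m^2/2$ times the spectral norm. Hence $Y$ is at spectral distance at least $m^{-43}$ from $\mathcal S$. ∎

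**Proof of Lemma 4.** Since $\|Y\|\le1$ and $\|Z\|=1/2$, we have $\|S\|^2\le4/3+1<4$. The matrix $S^2-\theta^{2k}I$ is positive semidefinite of rank at most $kh<m$, which gives the values of $\|S^{-1}\|$ and $\sigma_{kh+1}(S)$. The term $i=0$ of (3) gives $\|Yx\|\le\|Sx\|$. Moreover,

$$\|\theta SZx\|^2=\sum_{i=1}^{k-1}\theta^{2i}\|YZ^ix\|^2+\theta^{2k}\big(\|YZ^kx\|^2+\theta^2\|Zx\|^2\big)\le\|Sx\|^2,$$

so that $\|E\|\le1/2$.

For the last claim, the closed discs of radius $\|\Delta\|$ around the diagonal entries of $Z$ are disjoint. By the Bauer–Fike theorem and continuity, each contains exactly one eigenvalue of $Z+\Delta$. Let $\zeta$ be the eigenvalue in the $j$-th disc, and let $x$ be a unit eigenvector with $x_j\ge0$. Let $x'$ be $x$ with its $j$-th entry set to zero.

We have $\|(Z-\zeta I)x\|\le\|\Delta\|$, and the other diagonal entries of $Z$ are at distance at least $1/(4m)$ from $\zeta$. Hence $\|x'\|\le4m\|\Delta\|$. Also $1-x_j\le1-x_j^2\le\|x'\|$. Each column of $X-I$ thus has norm at most $8m\|\Delta\|$. ∎

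**Proof of Lemma 5.** If $X$ has at most $d$ points, take all of them. Otherwise, choose $\xi_1,\dots,\xi_d\in X$ to maximize

$$\prod_{i<j}|\xi_i-\xi_j|\Big/\prod_j\omega(\xi_j).$$

The maximum is positive, so the nodes are distinct. Replacing $\xi_j$ by $\lambda\in X$ multiplies this quantity by $|\ell_j(\lambda)|\,\omega(\xi_j)/\omega(\lambda)$, which is therefore at most $1$. ∎
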